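\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\bS{{\mathbb S}}
\def\bE{{\mathbb E}}
\def\bH{{\mathbb H}}
\def\R{{\mathbb R}}
\def\cL{{\mathcal L}}
\def\cI{{\mathcal I}}
\def\T{{\top}}
\def\one{{\mathbf 1}}
\def\dist{{\mathrm{dist}}}
\def\Klex{K_{\mathrm{lex}}}
\def\Kco{K_{\mathrm{colex}}}
\def\Kher{K_{\mathrm{her}}}

\title{Dimension and Curvature from the Distance Comparisons of Few Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order of the distances in a point set constrains the space that contains it. The \emph{ordinal capacity} of Tabaghi, Peng, Milenkovic and Dokmani\'c measures one such constraint for Euclidean, spherical and hyperbolic spaces. It does not detect positive curvature or hyperbolic dimension, and it needs a number of points exponential in the dimension $d$. We ask how many points are really needed to tell these spaces apart. We introduce three refined capacities and prove that together they determine both the dimension and the sign of the curvature. Two of them are computed exactly. We then show that exactly $d+3$ points are needed to distinguish a $d$-dimensional space form from any other space form of dimension at least $d$, except possibly for the pair $\bE^d,\bH^d$. For that pair the number is $d+3$ or $d+4$ when $d\ge9$. All the distinguishing patterns are explicit and free of ties.
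\end{abstract}

\section{Introduction}
Similarity data often specify distances only up to an unknown monotone transformation. What survives the transformation is the list of all pairs of entities, sorted by distance. Before embedding such data one must choose a target, usually a sphere $\bS^d$, a Euclidean space $\bE^d$, or a hyperbolic space $\bH^d$.

Tabaghi, Peng, Milenkovic and Dokmani\'c~\cite{TPMD} proposed to guide this choice by extremal patterns in the list. They call a set \emph{ordinally dense} if its shortest distances are those incident to one point. The \emph{ordinal capacity} of a space is the supremum of the sizes of such sets. Their main theorem evaluates it as $+\infty$ for every $\bH^d$, and as one plus a spherical cap packing number for both $\bE^d$ and $\bS^d$.\footnote{The equality of the last two values requires that ties be excluded: the regular hexagon with its center has no counterpart on $\bS^2$. We exclude ties throughout, and our proofs do not use that theorem.} The packing number is exponential in $d$. They point out that a finer capacity, involving several indices, would be needed to detect hyperbolic dimension.

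This leads to our question: \emph{How many points does it take for distance comparisons to identify a space form?} Our results are the following.
\begin{enumerate}
\item We define two \emph{alternating capacities} and compute them for every space form. The first equals $d+2$ in all three geometries, so it detects the dimension. The second equals $d+3$ for $\bS^d$ and $d+2$ otherwise, so it detects positive curvature.
\item We define a \emph{hereditary capacity}. Like the ordinal capacity, it is infinite for hyperbolic spaces. For $\bE^d$ and $\bS^d$ it is $d+O(\sqrt d)$ rather than exponential. The three capacities form a complete invariant of space forms (Theorem~\ref{thm:cap}).
\item We prove that the least number of points on which two different space forms admit different lists is exactly $d+3$, where $d$ is the smaller dimension (Theorem~\ref{thm:sep}). The one pair that we do not settle completely is $\bE^d,\bH^d$. There the same value holds for $d=2$, and our bounds differ by one for $d\ge9$.
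\end{enumerate}
The Supplement contains all the proofs.

\subsection{Related Works}
Distance comparisons among \emph{all} points of a geodesic space determine its metric up to scale, in the setting of Le Gouic~\cite{LG}. Kleindessner and von Luxburg~\cite{KL} prove uniqueness of Euclidean ordinal embeddings in the limit of dense samples. We study the opposite regime, with as few points as possible.

Every strict order on the distances among $N$ points occurs in $\bE^{N-2}$. This is due to Guttman, with proofs by Lingoes~\cite{Lin} and by Almendra-Hern\'andez and Mart\'inez-Sandoval~\cite{AM}. The lower bound claimed in~\cite{AM} has a gap~\cite{MRR}. The recent account~\cite{MMRR} lists $\lfloor N/2\rfloor+1$ as the best lower bound on the worst-case dimension. This detects Euclidean dimension with about $2d$ points. The hyperbolic and spherical parts of Theorem~\ref{thm:cap} each imply that $N-2$ is optimal, but our subject is the curved spaces and the differences between the geometries. Bl\"asius, Gro{\ss}kreutz and von der Heydt~\cite{BGH} compare Euclidean and hyperbolic dimension for graphs defined by one distance threshold. We know of no earlier sharp bound on the number of points that distinguishes two curvature signs in general dimension.

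Several of our ingredients are borrowed. Splitting the points into two classes, with long distances inside the classes and short ones between them, is the obstruction of Maehara~\cite{Mae} used by Bilu and Linial~\cite{BL}. Perron--Frobenius theory for Gram matrices is a standard tool for equiangular lines and two-distance sets; see, e.g.,~\cite{JTYZZ}. We add an ordering within the two groups of distances, a shift argument valid in every curvature, and an inequality that fixes the sign of the alternating sum of a Perron vector. For the hereditary capacity we use the familiar fact that a perturbation of the identity with small Frobenius norm has large rank~\cite{Alon}, and the tree-like behavior of large hyperbolic configurations~\cite{Sar}.

\section{The Sorted Index Lists}
\emph{Preliminaries.} By a space form we mean one of $\bS^d,\bE^d,\bH^d$ with $d\ge2$. The magnitude of the curvature is irrelevant, since rescaling preserves comparisons. Let $[N]=\{1,\dots,N\}$. A \emph{list} is a linear order on the pairs from $[N]$. Points $x_1,\dots,x_N$ \emph{realize} it if their distances strictly decrease along it. We write $\cL_N(S)$ for the set of lists realized in $S$. The following known facts limit what any invariant of lists can achieve.

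\begin{proposition}\label{prop:basic}
We have $\cL_N(\bE^d)\subseteq\cL_N(\bH^d)$ and $\cL_N(\bE^d)\subseteq\cL_N(\bS^d)\subseteq\cL_N(\bE^{d+1})$. If $N\le d+2$, every $d$-dimensional space form realizes every list.
\end{proposition}

Call a pair $\{i,j\}$ \emph{even} or \emph{odd} according to the parity of $j-i$. The \emph{lex} order sorts pairs by their smaller index and then by their larger one. The \emph{colex} order sorts them by their larger index and then by their smaller one.

\begin{definition}
The \emph{lex alternating list} consists of the even pairs in lex order, followed by the odd pairs in reverse lex order. The \emph{colex alternating list} is defined in the same way from the colex order.
\end{definition}
For $N=5$, from the longest distance to the shortest, these lists are
\begin{align*}
\text{lex:}&\quad 13,\ 15,\ 24,\ 35,\quad 45,\ 34,\ 25,\ 23,\ 14,\ 12;\\
\text{colex:}&\quad 13,\ 24,\ 15,\ 35,\quad 45,\ 25,\ 34,\ 14,\ 23,\ 12.
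\end{align*}
We will see that the first occurs in $\bS^2$ but not in $\bE^2$ or $\bH^2$, and that the second occurs in none of them. Our third pattern iterates the one in~\cite{TPMD}.

\begin{definition}
Points $x_1,\dots,x_N$ are \emph{hereditarily dense} if, for every $3\le n\le N$,
\[
\max_{i<n}\dist(x_i,x_n)<\min_{i<j<n}\dist(x_i,x_j).
\]
\end{definition}
In the terminology of~\cite{TPMD}, all the ordinal spreads of such a set are maximal. Ordinal density asks this of the last one only.

\section{The Refined Ordinal Capacities}
Each pattern passes from $x_1,\dots,x_N$ to $x_1,\dots,x_{N-1}$. Hence one number records the sizes in which a space admits it.

\begin{definition}
The capacities $\Klex(S)$ and $\Kco(S)$ are the suprema of those $N$ for which $S$ realizes the lex and the colex alternating list, respectively. The capacity $\Kher(S)$ is the supremum of the sizes of hereditarily dense sets in $S$.
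\end{definition}

\begin{theorem}\label{thm:cap}
For every $d\ge2$, the refined capacities are as follows.
\[
\begin{array}{cccc}
\toprule
S&\Kco(S)&\Klex(S)&\Kher(S)\\
\midrule
\bH^d&d+2&d+2&+\infty\\
\bE^d&d+2&d+2&d+O(\sqrt d)\\
\bS^d&d+2&d+3&d+O(\sqrt d)\\
\bottomrule
\end{array}
\]
More precisely, $N$ hereditarily dense points in $\bE^d$ satisfy $d\ge N-2-17\lceil\sqrt N\,\rceil$.
\end{theorem}

Thus the dimension of a space form is $\Kco-2$. Its curvature is positive exactly when $\Klex>\Kco$, and negative exactly when $\Kher=\infty$. By Proposition~\ref{prop:basic}, no family of lists has a capacity smaller than $\Kco$.

The last column also strengthens the dimension bound of~\cite{TPMD}. Ordinal capacity gives $N$ points in $\bH^2$ whose list requires $\Omega(\log N)$ Euclidean dimensions. Hereditary capacity raises this to $N-O(\sqrt N)$, while $N-2$ dimensions always suffice.

\section{The Support of Random Sorted Index Lists}
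Draw $N$ independent points from an everywhere positive density on a space form $S$. Ties have probability zero, and each realizable list corresponds to a nonempty open set of configurations. The support of the random list is therefore $\cL_N(S)$, whatever the density.

\begin{definition}
The \emph{separation number} of two space forms is
\[
N(S,S')=\min\{N:\cL_N(S)\ne\cL_N(S')\}.
\]
\end{definition}

\begin{theorem}\label{thm:sep}
Let $S\neq S'$ be space forms, and let $d$ be the smaller of their dimensions. If $\{S,S'\}\ne\{\bE^d,\bH^d\}$, then
\[
N(S,S')=d+3.
\]
The number $N(\bE^d,\bH^d)$ is finite and at least $d+3$. It equals $5$ for $d=2$, and is at most $d+4$ for $d\ge9$.
\end{theorem}

For $N\ge N(S,S')$, no choice of positive densities on $S$ and $S'$ gives the same law of the random list. This is a statement about identifiability. We do not bound the probability of observing a distinguishing list. We also do not know whether $N(\bE^d,\bH^d)=d+3$ for $d\ge3$. For $3\le d\le8$, the only upper bound proved here is the one from $\Kher$.

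Finally, we determine when one space form can host all the lists of another.

\begin{proposition}\label{prop:incl}
Let $S\ne S'$ be space forms of dimensions $m$ and $d$, respectively, and let $N^*$ be the least $N$ with $\cL_N(S)\not\subseteq\cL_N(S')$.
\begin{itemize}
\item If $m>d$, or if $S=\bS^d$, then $N^*=d+3$.
\item If $m\le d$, and $S$ is hyperbolic while $S'$ is not, then $d+3\le N^*\le d+O(\sqrt d)$.
\item In all other cases, $\cL_N(S)\subseteq\cL_N(S')$ for every $N$.
\end{itemize}
\end{proposition}

\newpage
\section*{\centering SUPPLEMENTARY MATERIALS}
\section{PROOFS OF THEOREMS AND PROPOSITIONS}

\paragraph{Notation}
Inequalities between vectors or matrices are entrywise. We write $e_i$ for the standard basis vectors, $\one$ for the all-ones vector, $J=\one\one^\T$, and $\rho(\cdot)$ for the spectral radius. The space $\R^{1,n}$ carries the form $[y,z]=y_0z_0-\sum_{i=1}^ny_iz_i$. Its future cone $\{y:[y,y]\ge0,\ y_0\ge0\}$ is convex. Vectors in this cone satisfy the reverse Cauchy--Schwarz inequality $[y,z]\ge\sqrt{[y,y][z,z]}$, and $[y,z]>0$ if they are not proportional. We take $\bH^d=\{x\in\R^{1,d}:[x,x]=1,\ x_0>0\}$, with $\cosh\dist(x,x')=[x,x']$.

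To points $x_1,\dots,x_N$ and a scale $t>0$ we attach the matrix $C$ given by
\[
t\,C_{ij}=\begin{cases}[x_i,x_j]-1&\text{in }\bH^d,\\ \frac12\|x_i-x_j\|^2&\text{in }\bE^d,\\ 1-x_i^\T x_j&\text{in }\bS^d.\end{cases}
\]
It has zero diagonal, and $C_{ij}$ is a strictly increasing function of $\dist(x_i,x_j)$.

Put $\sigma_i=(-1)^{i+1}$ and $\Sigma=\mathrm{diag}(\sigma)$. Suppose that all even pairs are longer than all odd pairs. We then choose $t$ so that $C_{ij}>1$ on even pairs and $C_{ij}<1$ on odd pairs. Define the \emph{weights} $M_{ij}=\sigma_i\sigma_j(C_{ij}-1)>0$ for $i\ne j$, and $M_{ii}=0$. Then
\begin{equation}\label{eq:Q}
Q:=I-M=\Sigma(J-C)\Sigma .
\end{equation}
A symmetric matrix is \emph{lex admissible} if its diagonal is zero, its other entries are positive, and they strictly decrease in lex order among the even pairs and among the odd pairs. We define \emph{colex admissible} likewise. The points realize an alternating list exactly when $M$ is admissible for the corresponding order.

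\subsection{Proof of Proposition~\ref{prop:basic}}
Place a Euclidean realization in a tangent space of $\bS^d$ or $\bH^d$, multiply it by $s$, and apply the exponential map. The resulting distances, divided by $s$, tend to the original ones as $s\to0$. So the list is preserved for small $s$. Chordal distance on $\bS^d\subset\bE^{d+1}$ increases with spherical distance, which gives the remaining inclusion. The last claim now follows from Guttman's theorem that, for $N\ge3$, every list on $N$ points is realized in $\bE^{N-2}$~\cite{Lin},~\cite[Proposition~9]{AM}. \qed

\subsection{Proof of Theorem~\ref{thm:cap}}
All the capacities are at least $d+2$ by Proposition~\ref{prop:basic}. We prove two general lemmas and then treat each geometry.

\begin{lemma}\label{lem:sig}
In every space form, $(f^\T Cg)^2\ge(f^\T Cf)(g^\T Cg)$ for all vectors $f,g\ge0$. In $\bH^d$ and $\bE^d$, the matrix $J-C$ has at most $d+1$ positive eigenvalues. In $\bE^d$ it is positive semidefinite on $\one^\perp$.
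\end{lemma}
\begin{proof}
Map a point $x$ of $\bH^d$, $\bE^d$ or $\bS^d$, respectively, to
\[
y=(x,1),\qquad y=\Big(\frac{1+\|x\|^2}2,\frac{1-\|x\|^2}2,x\Big),\qquad y=(1,x).
\]
These are future null vectors in $\R^{1,d+1}$, and $[y_i,y_j]=tC_{ij}$. The first claim is the reverse Cauchy--Schwarz inequality for $\sum f_iy_i$ and $\sum g_iy_i$.

In $\bH^d$, the matrix $t(J-C)$ is the sum of $(t+1)J$, a Gram matrix of vectors in $\R^d$, and a negative semidefinite matrix. In $\bE^d$, we have $t\lambda^\T(J-C)\lambda=\|\sum\lambda_ix_i\|^2$ for $\lambda\perp\one$, a form of rank at most $d$ on a hyperplane. The other claims follow.
\end{proof}

\begin{lemma}\label{lem:shift}
If $N\ge3$ points of a space form realize either alternating list, then the principal submatrix of $Q$ on $\{2,\dots,N\}$ is positive definite.
\end{lemma}
\begin{proof}
Otherwise the corresponding submatrix of $M$ has Perron eigenvalue at least $1$. Extend its positive Perron vector by $\mu_1=0$, so that $M\mu\ge\mu$. Define $\mu'_i=\mu_{i+1}$ for $i<N$ and $\mu'_N=0$. In both orders, $M_{ij}>M_{i+1,j+1}$ for $i\neq j$. Hence
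\[
(M\mu')_i=\sum_{j<N}M_{ij}\mu_{j+1}>(M\mu)_{i+1}\ge\mu'_i\qquad(i<N),
\]
and also $(M\mu')_N>0=\mu'_N$. So $\nu=\mu+\mu'$ satisfies $\nu>0$, $Q\nu<0$ and $\sigma^\T\nu=0$.

Write $\Sigma\nu=f-g$, where $f,g\ge0$ are the parts of $\nu$ on the odd and the even indices. By~\eqref{eq:Q}, $C(f-g)=-\Sigma Q\nu$. This vector is positive at odd indices and negative at even ones. Thus $f^\T Cf>f^\T Cg\ge0$ and $g^\T Cg>f^\T Cg$, contradicting Lemma~\ref{lem:sig}.
\end{proof}

\subsubsection{Hyperbolic space}
For a realization of either alternating list, $Q$ has at least $N-1$ positive eigenvalues by Lemma~\ref{lem:shift}. It has at most $d+1$ by Lemma~\ref{lem:sig} and~\eqref{eq:Q}. Hence $\Klex(\bH^d)=\Kco(\bH^d)=d+2$.

For the hereditary capacity, fix $N$ distinct rays from a point of $\bH^2$. Put $x_i$ on the $i$-th ray at distance $L(2^{N+1}-2^i)$. By the law of cosines,
\[
\dist(x_i,x_j)=L(2^{N+2}-2^i-2^j)+O(1)\qquad(L\to\infty).
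\]
Since $2^i+2^j<2^n$ for $i<j<n$, these points are hereditarily dense for large $L$.

\subsubsection{Euclidean space}
The same eigenvalue count gives $\Klex(\bE^d)=\Kco(\bE^d)=d+2$.

Let $x_1,\dots,x_N$ be hereditarily dense. Put $D_{ij}=\|x_i-x_j\|^2$ and $a_j=\max_{i<j}D_{ij}$, and scale so that $a_N=1$. For $i<j<N$ we have $a_{j+1}<D_{ij}\le a_j$. The triangle inequality through $x_N$ gives $a_2\le4$. So the positive gaps $\delta_j=a_j-a_{j+1}$, $2\le j<N$, sum to at most $3$.

Let $k=\lceil\sqrt N\,\rceil$. From $\{2,\dots,N-1\}$ discard the at most $3k$ indices with $\delta_j>1/k$. Split the rest into at most $4k$ consecutive blocks, each of size at most $k$, on each of which $a_j$ varies by at most $1/k$. This takes at most $k-1$ cuts for the first requirement and $3k-1$ for the second. Let $U$ be the space of vectors on the retained indices that sum to zero on each block. Then $\dim U\ge N-2-7k$.

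Define $B_{ij}=a_{\max(i,j)}$ when $i,j$ lie in different blocks. When they lie in the same block, including $i=j$, let $B_{ij}$ be the least $a_l$ on that block. Then $\lambda^\T B\lambda=0$ for $\lambda\in U$. Let $E$ have zero diagonal and agree with $B-D$ elsewhere. We have $|E_{ij}|\le\delta_{\max(i,j)}$ between blocks and $|E_{ij}|\le2/k$ within them. Summing over the retained indices,
\[
\|E\|_F^2\le2N\sum_j\delta_j^2+Nk\cdot\frac4{k^2}\le\frac{10N}k\le10k .
\]
So $E$ has at most $10k$ eigenvalues that are $\le-1$, and $I+E$ is positive definite on a subspace $U'\subseteq U$ of dimension at least $N-2-17k$. For $0\ne\lambda\in U'$,
\[
2\Big\|\sum_i\lambda_ix_i\Big\|^2=-\lambda^\T D\lambda=\sum_iB_{ii}\lambda_i^2+\lambda^\T E\lambda\ge\lambda^\T(I+E)\lambda>0 .
\]
Therefore $d\ge N-2-17k$, which implies $N\le d+O(\sqrt d)$.

\subsubsection{Spherical space}
The inclusion $\bS^d\subset\bE^{d+1}$ gives $\Kher(\bS^d)\le d+O(\sqrt d)$ and $\Klex(\bS^d)\le d+3$. It remains to decide which alternating lists occur for $N=d+3$. The answer depends on whether the Perron vector of an admissible matrix can be orthogonal to $\sigma$.

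\paragraph{The lex list occurs.}
The first even pair in lex order is $\{1,3\}$, and the first two odd pairs are $\{1,2\}$ and $\{1,4\}$. So the adjacency matrices of the edge $13$ and of the path with edges $12,14$ are limits of lex admissible matrices. Their largest eigenvalues are simple, with eigenvectors $e_1+e_3$ and $\sqrt2e_1+e_2+e_4$. The inner products of these vectors with $\sigma$ have opposite signs. The admissible matrices form a convex cone, on which the normalized Perron vector is continuous. Hence some lex admissible $M$ has a Perron vector $\mu$ with $\sigma^\T\mu=0$. Scale it so that $\rho(M)=1$.

The matrix $\Sigma(I-M)\Sigma$ is positive semidefinite of rank $N-1$. It is the Gram matrix of unit vectors $x_1,\dots,x_N\in\R^{N-1}$. Up to scale, their only linear relation has coefficients $\Sigma\mu$, which sum to zero. So some linear functional equals $1$ on every $x_i$. The points therefore lie on a hyperplane section of the unit sphere, a round sphere of dimension $N-3=d$. Since $\|x_i-x_j\|^2=2+2\sigma_i\sigma_jM_{ij}$, they realize the lex alternating list. Thus $\Klex(\bS^d)=d+3$.

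\paragraph{The colex list does not occur.}
Here the alternating sum of the Perron vector cannot vanish.

\begin{lemma}\label{lem:colex}
If $M$ is colex admissible of order $N\ge3$, its positive Perron vector satisfies $\sigma^\T\mu>0$.
\end{lemma}
\begin{proof}
Scale so that $M\mu=\mu$.

\emph{Step 1: reductions.} It suffices to prove $\sigma^\T\mu\ge0$ for all admissible matrices. To see this, note that $E\mapsto E\mu$ maps the symmetric matrices with zero diagonal onto $\R^N$. Indeed, a vector $\eta$ orthogonal to the image satisfies $\eta_i/\mu_i+\eta_j/\mu_j=0$ for all $i\ne j$, so $\eta=0$. Hence every vector near $\mu$ is the Perron vector of an admissible matrix near $M$. If $\sigma^\T\mu=0$, one of them would violate the weak inequality.

For the weak inequality we may assume $N=2k$. If $N$ is odd, append an index with admissible weights tending to zero. The Perron vector then tends to $(\mu,0)$.

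\emph{Step 2: the structure of $M$.} For $i,j\in[k]$ put
\[
f_i=\mu_{2i-1},\quad g_i=\mu_{2i},\quad X_{ij}=M_{2i-1,2j-1},\quad Y_{ij}=M_{2i,2j},\quad W_{ij}=M_{2i-1,2j}.
\]
Then $f=Xf+Wg$ and $g=Yg+W^\T f$. Deleting the even entries of $M$ strictly lowers its spectral radius, so the operator norm of $W$ is less than $1$.

Set $p_l=Y_{1l}$ for $l\ge2$, $p_1=p_2$, and $P_{ij}=p_{\max(i,j)}$. Set $c_j=W_{1j}$ and $c_{k+1}=0$. Comparing pairs in colex order gives the following facts.
\begin{enumerate}
\item[(a)] $Y_{ij}\le P_{ij}\le X_{ij}$ for $i\ne j$.
\item[(b)] $P_{ij}$ and $W_{ij}$ are nonincreasing in each index.
\item[(c)] $W_{ij}\ge W_{ji}$ for $i>j$.
\item[(d)] $W_{ij}\ge c_i$ for $i>j$, and $W_{ij}\ge c_{j+1}$ for $i\le j$.
\end{enumerate}
Let $r=W^\T f$ and $s=Pg+r$. The vector $r$ is positive and nonincreasing by (b), and $s\ge g$ by (a). For $v\in\R^k$ write $u_i=g_iv_i$, and define
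\[
F_i(v)=\sum_jP_{ij}g_j(v_i-v_j)+r_iv_i+(Wu)_i=s_iv_i+\big((W-P)u\big)_i .
\]
In the next two steps we find a nonnegative, nondecreasing $v$ with $F(v)=\one$.

\emph{Step 3: a fixed point.} Let $V=\{v:0\le v_1\le\dots\le v_k\le1/r_k\}$. For $v\in V$,
\begin{align*}
F_{i+1}-F_i={}&s_{i+1}(v_{i+1}-v_i)+\sum_j(P_{i+1,j}-P_{ij})g_j(v_i-v_j)\\
&+(r_{i+1}-r_i)v_i+(Wu)_{i+1}-(Wu)_i\ \le\ s_{i+1}(v_{i+1}-v_i).
\end{align*}
Here we used (b) and the equality $P_{i+1,j}=P_{ij}$ for $j>i$. Also $F_k\ge r_kv_k$. With $\tau=1/\max_is_i\le 1/r_k$, the continuous map
\[
v\longmapsto\max\{0,\ v+\tau(\one-F(v))\}
\]
therefore sends $V$ into itself. By Brouwer's theorem it has a fixed point $v$. At this point $F_i\ge1$ for all $i$, with equality whenever $v_i>0$. In particular $v\ne0$.

\emph{Step 4: the fixed point is positive.} Suppose that $v_1=0$. Then $((W-P)u)_1\ge1$. If $v_i>0$, we get from $(Pu)_i\le(Pu)_1$ that
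\[
u_i\le s_iv_i=1-\big((W-P)u\big)_i\le\sum_{j\ge2}(W_{1j}-W_{ij})u_j .
\]
The resulting bound on $u_i$ is trivial if $v_i=0$. Its coefficients are nonnegative and nondecreasing in $i$. So it also holds with $u$ replaced on both sides by $\bar u$, where $\bar u_i=\max_{j\le i}u_j$.

Put $\gamma_l=c_l-c_{l+1}>0$. By (d), $W_{1j}-W_{ij}$ is at most $\gamma_j+\dots+\gamma_{i-1}$ for $j<i$, and at most $\gamma_j$ for $j\ge i$. Since $\bar u$ is nondecreasing, for $i\ge2$ we obtain
\[
\bar u_i\le\sum_{l=2}^{i-1}(l-1)\gamma_l\bar u_l+\sum_{l=i}^k\gamma_l\bar u_l\le\sum_{l=2}^k\big(\min(i,l)-1\big)\gamma_l\bar u_l .
\]
On the indices $2,\dots,k$, let $\Gamma=\mathrm{diag}(\gamma)$, and let $T_{jl}$ equal $1$ if $j\le l$ and $0$ otherwise. The last display reads $\bar u\le T^\T T\Gamma\bar u$, with $\bar u$ nonnegative and nonzero. Hence $\rho(T\Gamma T^\T)=\rho(T^\T T\Gamma)\ge1$. But (d) gives
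\[
(T\Gamma T^\T)_{ij}=c_{\max(i,j)}\le W_{i-1,j-1},
\]
so $\rho(T\Gamma T^\T)\le\|W\|<1$. This contradiction shows that $v>0$, and thus $F(v)=\one$.

\emph{Step 5: conclusion.} Let $\delta=f-g$. The eigenvector equations give
\[
0=\sum_iv_i(f_ig_i-g_if_i)=\sum_iv_i\big(f_i(Yg)_i-g_i(Xf)_i\big)+\sum_iv_i\big(f_ir_i-g_i(Wg)_i\big).
\]
By (a), the first sum on the right is at most
\[
\sum_{i,j}v_iP_{ij}(\delta_ig_j-g_i\delta_j)=\sum_i\delta_i\sum_jP_{ij}g_j(v_i-v_j).
\]
The second sum equals
\[
\sum_i\delta_i\big(r_iv_i+(Wu)_i\big)-\sum_{i>j}(W_{ij}-W_{ji})g_ig_j(v_i-v_j).
\]
The subtracted term is nonnegative by (c) and the monotonicity of $v$. Altogether,
\[
0\le\sum_i\delta_iF_i(v)=\sum_i\delta_i=\sigma^\T\mu.\qedhere
\]
\end{proof}

Suppose now that $d+3$ points of $\bS^d\subset\R^{d+1}$ realize the colex alternating list. They are affinely dependent, so some $\lambda\ne0$ satisfies $J\lambda=C\lambda=0$. By~\eqref{eq:Q}, $\mu=\Sigma\lambda$ satisfies $M\mu=\mu$ and $\sigma^\T\mu=0$. By Lemma~\ref{lem:shift} and interlacing, the second largest eigenvalue of $M$ is less than $1$. So $\mu$ is a multiple of the Perron vector, contradicting Lemma~\ref{lem:colex}. Hence $\Kco(\bS^d)=d+2$, and Theorem~\ref{thm:cap} is proved. \qed

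\subsection{Proof of Theorem~\ref{thm:sep}}
The lower bound $d+3$ is Proposition~\ref{prop:basic}. If the dimensions differ, Theorem~\ref{thm:cap} shows that the colex alternating list on $d+3$ points occurs in just one of the two spaces. The lex alternating list on $d+3$ points separates $\bS^d$ from both $\bE^d$ and $\bH^d$. The values of $\Kher$ show that $N(\bE^d,\bH^d)$ is finite.

For the two remaining bounds, we give strict comparisons that can be satisfied in $\bH^d$ but not in $\bE^d$. A small perturbation removes any ties among the other distances.

\subsubsection{Five points in the plane}
Consider points $x_1,x_2,x_3,u,u'$ with these properties:
\begin{itemize}
\item $\dist(x_2,x_3)>\dist(x_1,x_2)>\dist(x_1,x_3)$;
\item $\dist(z,x_1)>\dist(z,x_2)>\dist(z,x_3)$ for $z=u,u'$;
\item $\dist(u,u')$ is the largest distance.
\end{itemize}
In $\bE^2$ we may assume, by perturbation, that $x_1x_2x_3$ is a nondegenerate triangle. Put the origin at its circumcenter. The second condition confines $u,u'$ to a sector with apex $0$ whose opening equals the angle at $x_2$. This is the smallest angle of the triangle, so it is at most $\pi/3$. Hence $\|u-u'\|\le\max(\|u\|,\|u'\|)$.

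The angles at $x_2$ and $x_3$ are acute, so both arcs of the circumcircle adjacent to $x_1$ subtend less than $\pi$. For $z=u,u'$, the vertex closest in direction to $-z$ is $x_1$. It follows that $z^\T x_1<0$, and so $\|z\|<\|z-x_1\|$. This contradicts the third condition.

For $\bH^2$, take a Euclidean triangle satisfying the first condition. Place $x_1,x_2,x_3$ on a hyperbolic circle, in the same directions from its center. Place $u,u'$ at distance $L$ from the center, in two different directions inside the sector. The law of cosines gives the first two conditions. It also gives $\dist(u,u')=2L+O(1)$, while all other distances are at most $L+O(1)$.

\subsubsection{A pattern on $d+4$ points}
Let $d\ge9$ and $m=d+1$. We use the indices $[m]\cup\{p,q\}$, with $\sigma_p=1$ and $\sigma_q=-1$, and one further point $x_o$. A pair from $[m]\cup\{p,q\}$ is even if its signs agree, and odd otherwise. We first require:
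\begin{enumerate}
\item[(H1)] Every even pair is longer than every odd pair.
\end{enumerate}
This defines $M$ and $Q$ on $[m]\cup\{p,q\}$, as in~\eqref{eq:Q}. For $i\in[m]$, let $a_i$ be the weight of the even pair among $\{i,p\},\{i,q\}$, and let $b_i$ be the weight of the odd one. We also require:
\begin{enumerate}
\item[(H2)] The restriction of $M$ to $[m]$ is colex admissible. Its even weights exceed all the $a_i$, and its odd weights exceed all the $b_i$.
\item[(H3)] $a_1>a_2>\dots>a_m$ and $b_5>b_1>b_2>b_3>b_4>b_6>\dots>b_m$.
\item[(H4)] Every distance from $x_o$ is less than $\dist(x_p,x_q)$.
\end{enumerate}
Only weights of equal parity are compared, so these are all distance comparisons.

\paragraph{The pattern occurs in $\bH^d$.}
We first construct future null vectors $y_i\in\R^{1,d}$ whose products $C_{ij}=[y_i,y_j]$ satisfy (H1)--(H3). For small $s>0$, prescribe $C_{ij}=1+\sigma_i\sigma_jM_{ij}$ on all pairs except $\{1,3\}$, $\{1,q\}$ and $\{p,q\}$, as follows. The weights inside $[m]$ are $s$ times fixed constants that exceed $1$ and decrease in colex order. We set $b_5=s$, $a_i=s^2/i$ for all $i$, and $b_i=s^2/i$ for $i\ne1,5$.

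Let $\cI=\{2,\dots,m,p\}$, which has $d+1$ elements. At $s=0$ the prescribed matrix on $\cI$ is $J-I$, of signature $(1,d)$. For small $s$ it is therefore the Gram matrix of a basis $(y_i)_{i\in\cI}$ of $\R^{1,d}$, which we choose smoothly in $s$. These vectors are null with positive mutual products, so we may take them in the future cone.

At $s=0$ and for $l\in\cI$, the equations $[y,y_i]=1$, $i\in\cI\setminus\{l\}$, define a line. It contains the two null vectors
\[
y_l\qquad\text{and}\qquad y_l^*=\frac2{d-1}\sum_{i\in\cI\setminus\{l\}}y_i-y_l,\qquad\text{with}\quad[y_l,y_l^*]=\frac{2d}{d-1}.
\]
They are simple zeros of the quadratic $[y,y]$ on that line, so they persist smoothly when the data vary. Let $y_1$ be the null vector near $y_3^*$ with the prescribed products on $\cI\setminus\{3\}$. Let $y_q$ be the null vector near $y_p$ with the prescribed products on $\cI\setminus\{p\}$. Both lie in the future cone.

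We check the three unprescribed pairs. First, $M_{13}\to(d+1)/(d-1)$ as $s\to0$, so it is the largest even weight, as required. Second, $y_p-y_q=O(s)$, so
\[
C_{pq}=-\tfrac12[y_p-y_q,\,y_p-y_q]=O(s^2).
\]
It is positive, since $C_{5q}<C_{5p}$ and $C_{2q}>C_{2p}$ show that $y_p,y_q$ are not proportional. Third, for $i\in\cI$, the product $[y_i,y_p-y_q]$ is $s+O(s^2)$ if $i=5$, and is $O(s^2)$ otherwise. Expanding $y_1$ in the basis gives
\[
a_1+b_1=[y_1,y_p-y_q]=\frac{2s}{d-1}+O(s^2).
\]
Hence $b_5>b_1>b_2$, and (H1)--(H3) hold for small $s$. Fix such an $s$.

Let $\bar y_i\in\R^d$ be the spatial part of $y_i$. Set $x_o=(1,0)$ and $x_i=(\sqrt{1+L^2\|\bar y_i\|^2},L\bar y_i)$. As $L\to\infty$,
\[
\cosh\dist(x_i,x_j)=L^2C_{ij}+O(1),\qquad\cosh\dist(x_o,x_i)=O(L).
\]
So (H1)--(H4) hold for large $L$.

\paragraph{The pattern does not occur in $\bE^d$.}
Suppose that it does. We adapt the shift of Lemma~\ref{lem:shift}, using (H4) to control the loss caused by the misplaced weight $b_5$. Put $\epsilon=a_1$, $\delta=b_5$ and $w=M_{pq}$.

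By Lemma~\ref{lem:sig}, $Q$ is positive semidefinite on $\sigma^\perp$. Testing it on the indicator vector of $[10]$ gives $10-40\epsilon-50\delta\ge0$. Thus
\begin{equation}\label{eq:small}
\delta\le\delta(1+\epsilon)\le\tfrac15 .
\end{equation}
Let $A=\{1,3,5,7,9,p\}$. The centroid minimizes the mean squared distance to a finite set, so (H4) gives
\[
1-w=C_{pq}>\frac16\sum_{i\in A}C_{oi}\ge\frac1{72}\sum_{i,j\in A}C_{ij}>\frac5{12}.
\]
Hence $w<7/12$ and $\kappa:=(1-w^2)^{-1}<144/95$.

The submatrix of $Q$ without the index $1$ has order $d+2$, so it is not positive definite by Lemma~\ref{lem:sig}. The corresponding submatrix of $M$ thus has Perron eigenvalue $\theta\ge1$. Extend its Perron vector by $\mu_1=0$, and put $h=(M\mu)_1>0$. Then $Q\mu\le-he_1$ and $h\ge M_{12}\mu_2\ge\delta\mu_2$.

Using (H2) and (H3), compare rows $p$, $q$ and $5$ of $M$ with rows $1$, $2$ and $1$, respectively:
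\[
\theta\mu_p\le h+w\mu_q,\qquad
\theta\mu_q\le(\theta+\epsilon)\mu_2+w\mu_p,\qquad
\theta\mu_5\le h-\epsilon\mu_5+\delta\mu_q .
\]
Put $z=\kappa(\mu_2+wh)$. The first two inequalities give $\mu_q\le(1+\epsilon)z$. The third and~\eqref{eq:small} then give $(1+\epsilon)\mu_5\le h+z/5$. From $\delta\mu_2\le h$ and $\delta\le1/5$, we conclude that
\begin{align}
\delta\mu_5\mu_q\le\frac{zh+\delta z^2}5
&\le\frac15\Big(\kappa+\kappa^2\Big(1+\frac{2w}5\Big)\Big)\mu_2h+\frac15\Big(\kappa w+\frac{\kappa^2w^2}5\Big)h^2\notag\\
&\le0.88\,\mu_2h+0.21\,h^2<\mu_2h+\frac{h^2}4 .\label{eq:loss}
\end{align}

Define $\mu'_i=\mu_{i+1}$ for $i<m$, $\mu'_m=0$, $\mu'_p=\mu_q$ and $\mu'_q=\mu_p$. The underlying map $i\mapsto i-1$, $p\leftrightarrow q$ reverses signs, so $\sigma^\T(\mu+\mu')=0$. It sends each pair avoiding $1$ to a pair of at least the same weight, except for $\{5,q\}\mapsto\{4,p\}$. There the loss is at most $\delta$. Therefore
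\[
Q\mu'\le\delta(\mu_qe_4+\mu_5e_p).
\]
Let $\xi=\frac h2(e_1+e_2)$ and $\nu=\mu+\mu'+\xi\in\sigma^\perp$. By~\eqref{eq:loss},
\begin{align*}
\nu^\T Q\nu&=(\mu+2\mu'+2\xi)^\T Q\mu+(\mu'+2\xi)^\T Q\mu'+\xi^\T Q\xi\\
&\le-h(2\mu_2+h)+2\delta\mu_5\mu_q+\frac{h^2}2<0 .
\end{align*}
This contradicts positive semidefiniteness on $\sigma^\perp$. Hence $N(\bE^d,\bH^d)\le m+3=d+4$. \qed

\subsection{Proof of Proposition~\ref{prop:incl}}
Proposition~\ref{prop:basic} gives $N^*\ge d+3$. The upper bounds follow from Theorem~\ref{thm:cap}: use the colex alternating list if $m>d$, the lex alternating list if $S=\bS^d$, and a hereditarily dense set of $\Kher(S')+1$ points in the second case. In the remaining cases $m\le d$, and either $S$ is Euclidean, or $S$ is spherical with $m<d$, or both spaces are hyperbolic. The inclusions then follow from Proposition~\ref{prop:basic} and the isometric embeddings between space forms of equal curvature. \qed

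\end{document}
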